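# A Dichotomy for Universally Truthful Combinatorial Auctions with Local Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study welfare maximization in auctions of $m$ goods. Each utility is given explicitly, as an additive function plus a nonnegative combination of copies of functions from a fixed finite family $\Gamma$ of monotone set functions. If all functions in $\Gamma$ are supermodular, there is a polynomial time universally truthful mechanism with ratio $1/\mathrm{polylog}\,m$. For every other $\Gamma$, we prove that there is a constant $c>0$ such that no such mechanism has ratio $m^{-c}$, unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$. This includes coverage functions that are arbitrarily close to additive. The lower bound comes from a general reduction. For any class of utilities closed under scaling, disjoint copies and addition of additive functions, a sufficiently good mechanism of this kind yields polynomial size circuits that answer demand queries up to a small additive error.

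**Keywords** Combinatorial auctions · Truthful mechanisms · Demand queries · Hardness of approximation

## 1 Introduction

An auctioneer who sells many related goods has to compute a good allocation, and has to do so from information that the bidders may misreport. Combinatorial auctions are the standard model for studying these two difficulties together.

There are $m$ indivisible goods and $n$ players, and player $i$ has a monotone utility $v_i$ on sets of goods. The *allocation problem* asks for disjoint sets $S_1,\dots,S_n$ that maximize the social welfare $\sum_i v_i(S_i)$. A *mechanism* also charges payments. It is *truthful* if no player can gain by misreporting.

Khot, Lipton, Markakis and Mehta [17] proved that for submodular utilities it is **NP**-hard to beat the ratio $1-1/e$. Their instances have a constant number of players with explicit coverage functions. They point out that the barrier disappears if players answer *demand queries*, which ask for a most profitable bundle at given item prices. Separately, they ask for truthful mechanisms with good ratios.

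We show that these two matters are closely linked. A good universally truthful mechanism can be used to answer demand queries approximately, whether or not it was designed around them. As a consequence, a constant-factor barrier like that of [17] becomes a polynomial barrier for truthful mechanisms. A polynomial barrier also arises for utilities whose allocation problem is almost trivial.

### 1.1 Previous Work

Without incentives, the ratio $1-1/e$ is achievable for submodular utilities [19], and demand queries allow a larger constant [14]. With demand queries, there is a universally truthful mechanism with ratio $\Omega(1/(\log\log m)^2)$ [3]. For explicit coverage functions, Dughmi, Roughgarden and Yan [12] obtain $1-1/e$ in expected polynomial time, under the weaker requirement of truthfulness in expectation.

Lower bounds for natural explicit classes are known for VCG-based mechanisms [5]. In particular, Dughmi, Fu and Kleinberg [11] amplify **APX**-hardness of the two-player problem into strong hardness for such mechanisms, under regularity conditions on the class.

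For arbitrary universally truthful mechanisms, Dobzinski [8] ruled out the ratio $m^{-1/2+\epsilon}$ with polynomially many value queries. Dughmi and Vondrák [13] proved a polynomial bound in that model even for truthfulness in expectation. The work closest to ours is that of Dobzinski and Vondrák [10], who turned both bounds into computational hardness for specially constructed succinct submodular classes; see also [7]. In their $m^{-1/2+\epsilon}$ bound, the description of a utility contains a circuit that simulates the mechanism. They ask for impossibility results for specific bidding languages.

### 1.2 Our Result

We classify all bidding languages generated by the additive functions together with a finite family $\Gamma$ of monotone functions, each on at most $r$ goods. If some member of $\Gamma$ is not supermodular, then no polynomial time universally truthful mechanism has ratio $m^{-c}$, for a constant $c=c(\Gamma)>0$, unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$. The ratio $n^{-c}$ is likewise impossible for every sufficiently large fixed $n$. If all members are supermodular, a polylogarithmic loss suffices. In these languages, therefore, it is substitutes and not complements that cause polynomial hardness.

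For example, fix a rational $\kappa\in(0,1]$ and let $\Gamma$ consist of the function

$$g_\kappa(\{1\})=g_\kappa(\{2\})=1,\qquad g_\kappa(\{1,2\})=2-\kappa .$$

The resulting utilities are weighted coverage functions in which each element belongs to at most two goods. Every marginal value of a good is at least $1-\kappa$ times its value alone. So giving each good to its highest bidder has ratio $1-\kappa$. Our lower bound holds however small the constant $\kappa$ is.

**Table 1** Polynomial time ratios (hardness assumes $\mathbf{NP}\not\subseteq\mathbf{P}/\mathrm{poly}$)

| Family $\Gamma$ | Without incentives | Universally truthful |
|---|---|---|
| All members supermodular | $\Omega(1)$ [1] | $\Omega(1/\log^{2r}m)$ (Theorem 10) |
| Any other family | $\Omega(1)$ [1] | $m^{-c}$ is hard (Theorem 8) |
| $\{g_\kappa\}$ | $1-\kappa$ | $m^{-c}$ is hard (Theorem 8) |

The $\Omega(1)$ entries follow by replacing each $g(S)$ with $\sum_{Y\subseteq S}g(Y)$, which changes it by a factor of at most $2^r$, and applying the algorithm of [1] for hypergraph utilities of rank $r$.

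The main step, Theorem 7, is not specific to these languages. We start from the direct hardness approach of [8], which uses random additive players to force a rich menu. That menu has arbitrary prices, and a simple bidding language cannot describe them. We prove that it nevertheless contains polynomially many goods on which it behaves almost like a single posted price.

The proof combines the approximate midpoint argument from metric geometry (see [4]) with a penalty for selecting atypical goods. A different amplification across scales was used in [13].

Section 2 gives the definitions. Section 3 shows that approximate demand queries are hard for our languages, and Sect. 4 transfers this hardness to mechanisms. Section 5 treats supermodular families.

## 2 Model, Definitions and Notation

The set of goods is $M=[m]$. All utilities are monotone, take rational values, and vanish on $\emptyset$. They are given by representations from which values can be computed in polynomial time. A function $g$ is *supermodular* if

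$$g(B\cup\{x,y\})+g(B)\ge g(B\cup\{x\})+g(B\cup\{y\})$$

for all $B$ and all distinct $x,y\notin B$. A *copy* of a function $g$ on $[r]$ is a function $S\mapsto g(\phi^{-1}(S))$, where $\phi:[r]\to M$ is injective.

**Definition 1** For a finite family $\Gamma$ of utilities, $\mathcal V(\Gamma)$ consists of the sums of a nonnegative additive function and nonnegative multiples of copies of members of $\Gamma$. Such a sum is represented by listing its terms.

**Definition 2** A class $\mathcal V$ is *closed* if it contains every nonnegative additive function $a$, and every function $a+\lambda(v^1+\dots+v^h)$, where $\lambda>0$ is rational and $v^1,\dots,v^h$ are copies of some $v\in\mathcal V$ on disjoint sets of goods. Representations of these functions must be computable in polynomial time.

Every $\mathcal V(\Gamma)$ is closed.

**Definition 3** An *$\epsilon$-demand query* consists of a utility $v$ on $s$ goods, prices $q_1,\dots,q_s\ge0$, and a number $b>0$ that bounds all marginal values of $v$. An answer is a set $Y$ whose profit $v(Y)-q(Y)$ is within $\epsilon sb$ of the maximum.

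A deterministic mechanism is truthful if, whatever the others report, each player maximizes utility minus payment by reporting any representation of his utility. A randomized mechanism is *universally truthful* if it is truthful for every setting of its random tape. It has ratio $\alpha$ if its expected welfare is always at least $\alpha\cdot OPT$. Goods may be left unallocated.

Polynomial time means worst-case polynomial time. In our lower bounds, only the allocation needs to be efficiently computable. The approximation guarantee is needed only on additive inputs.

**Definition 4** A polynomial time universally truthful mechanism for $\mathcal V$ is *$(c,n_0)$-good* if, on additive inputs with $m$ sufficiently large, it has either ratio $m^{-c}$ for every number of players, or ratio $n^{-c}$ for one fixed number $n\ge n_0$ of players.

We use the taxation principle. Fix the random tape, a player, and the reports of the others. The *menu* $\mathcal R$ is the collection of bundles that the player can obtain by some report. By truthfulness, his payment is a function $p(S)$ of his bundle, and when he reports $v$ he receives a maximizer of $v(S)-p(S)$ over $\mathcal R$. After subtracting a constant, we may assume that $\min_{S\in\mathcal R}p(S)=0$.

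## 3 A Hardness for Demand Queries

We first consider a single player facing posted prices. The gadget is the usual one for non-supermodular Boolean constraints (see [6]). We include it because we need an additive gap.

**Proposition 1** [2] *There is a constant $\epsilon_0>0$ such that it is* **NP**-*hard to approximate the maximum independent set in cubic graphs within a factor $1-\epsilon_0$.*

**Lemma 2** *If some $g\in\Gamma$ is not supermodular, then for some $\epsilon>0$ it is* **NP**-*hard to answer $\epsilon$-demand queries for $\mathcal V(\Gamma)$.*

*Proof* Let $g$ be defined on $[r]$ and put $W=g([r])$. Choose $B,x,y$ with

$$\kappa=g(B\cup\{x\})+g(B\cup\{y\})-g(B\cup\{x,y\})-g(B)>0 .$$

By monotonicity, the marginal values of $x$ and of $y$ with respect to $B$ are at least $\kappa$.

Let $G=(V,E)$ be a cubic graph. Create one good for each vertex and $r-2$ private goods for each edge. For each edge, place a copy of $g$ with the endpoints in positions $x,y$ and the private goods in the other positions. Let $v$ be the sum of these copies. It has $s\le2r|V|$ goods, and its marginal values are at most $b=3W$.

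Private goods in positions from $B$ have price $0$. The other private goods have price $W$. For a vertex, add up the marginal values with respect to $B$ of the three positions that it occupies, and let its price be this sum minus $\kappa$.

Adding private goods of price $0$ and removing those of price $W$ never lowers the profit. After this is done, a bundle whose vertex set is $U$ has profit

$$|E|\,g(B)+\kappa\,(|U|-e(U)),$$

where $e(U)$ counts the edges inside $U$. Deleting one endpoint of each such edge leaves an independent set of size at least $|U|-e(U)$.

So an answer to the query gives an independent set within $6\epsilon rW|V|/\kappa$ of the maximum. The maximum is at least $|V|/4$, and it suffices to take $\epsilon\le\epsilon_0\kappa/(24rW)$. □

## 4 A Hardness of $m^{-c}$

We now show that a good mechanism must solve essentially the same problem.

Fix $\delta\le1/4$ with $1/\delta$ a positive integer, and put

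$$\eta=\delta^3/100,\qquad K=(5/\eta+3)/\delta .$$

Let $n_0$ be sufficiently large in terms of $\delta$. Consider $n\ge n_0$ players and $m=nk$ goods, where $k\ge n$ is an integer. Put

$$d=\lfloor n^{1/K}\rfloor,\qquad \gamma=1/d,\qquad t_0=\lfloor k/d^2\rfloor .$$

Until Theorem 7, assume that we have a universally truthful mechanism with ratio at least $10\gamma$ on additive inputs of this size. In unions, intersections and inclusions, a tuple stands for its set of entries.

**Lemma 3** *One can fix the random tape, a player, and additive reports of the others with item values in $\{2\gamma,1+2\gamma\}$, so that the menu has the following properties.*

1. *$p(S)\ge2\gamma|S|-2k$ for every $S\in\mathcal R$.*
2. *With probability at least $d^{-3t_0}$, a uniform tuple in $M^{t_0}$ is contained in some $S\in\mathcal R$ with $p(S)\le2k$.*

*Proof* Choose independent uniform tuples $A_1,\dots,A_n\in M^k$, and let

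$$v_i(S)=|S\cap A_i|+2\gamma|S| .$$

The expected optimum is at least $\mathbb E\,|\bigcup_iA_i|\ge(1-1/e)m$. Let $(S_1,\dots,S_n)$ be the allocation, and put $\Phi_i=|S_i\cap A_i|-2\gamma|S_i|$. Since $\sum_i|S_i|\le m$,

$$\mathbb E\sum_i\Phi_i\ge10\gamma(1-1/e)m-4\gamma m\ge2\gamma m .$$

Fix a player $i$, the tape, and the other tuples so that $\mathbb E\,\Phi_i\ge2\gamma k$ over the choice of $A_i$. Call $A_i$ *successful* if $\Phi_i\ge\gamma k$. As $\Phi_i\le k$, this has probability at least $\gamma$.

For a successful tuple we have $2\gamma|S_i|\le|S_i\cap A_i|\le k$, so $v_i(S_i)\le2k$. Hence every $S\in\mathcal R$ satisfies

$$2\gamma|S|-p(S)\le v_i(S)-p(S)\le v_i(S_i)-p(S_i)\le2k,$$

which is property 1. The menu has a bundle of price zero, so also $p(S_i)\le v_i(S_i)\le2k$.

Now select $t_0$ distinct positions of $A_i$ at random. The selected tuple is uniform in $M^{t_0}$. If $A_i$ is successful, at least $\gamma k\ge2t_0$ of its entries lie in $S_i$. So with probability at least $\gamma(\gamma/2)^{t_0}\ge d^{-3t_0}$, the tuple $A_i$ is successful and all selected entries lie in $S_i$. □

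Fix this menu. For $S\in\mathcal R$ and $Y\subseteq M$, define

$$L(S)=p(S)-\gamma|S|,\qquad \pi(Y)=\min\{L(S):S\in\mathcal R,\ S\supseteq Y\},$$

with $\pi(Y)=\infty$ if there is no such $S$. The function $\pi$ is monotone. Lemma 3 gives $L(S)\ge\gamma|S|-2k$, and hence $\pi\ge-2k$.

Call $Y$ *affordable* if $\pi(Y)\le2k$. For each affordable $Y$, fix a bundle $S(Y)$ attaining the minimum. It satisfies

$$|S(Y)|\le4kd=(4d/n)\,m. \tag{1}$$

We look for a set $Z$ and a tuple $T$ such that $\pi$ is nearly affine on the sets between $Z$ and $Z\cup T$. It is natural to minimize the increase of $\pi$ per added good, since an uneven split of $T$ would give a part with a smaller increase. However, the minimum could be attained by a tuple inside one bundle that has already been paid for. Such a tuple is of no use, because declining its goods saves nothing. We therefore also require that *many* tuples have a small increase.

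Call the numbers $\gamma(1+\eta)^j$, for $j=0,1,\dots$, *rates*. For an affordable $Z$, an integer $1\le t\le t_0$ and a rate $w$, let $\mu(Z,t,w)$ be the probability that a uniform $T\in M^t$ satisfies

$$Z\cup T\text{ is affordable}\quad\text{and}\quad\pi(Z\cup T)-\pi(Z)+\gamma t\le wt. \tag{2}$$

When this probability is positive, define

$$\Psi(Z,t,w)=\ln\frac w\gamma+\frac\eta t\ln\frac1{\mu(Z,t,w)}+\eta\ln\frac{t_0}t .$$

All three terms are nonnegative.

The tuples in property 2 of Lemma 3 are affordable, and they satisfy

$$\pi(T)-\pi(\emptyset)+\gamma t_0\le4k+\gamma t_0\le9d^2t_0 .$$

So some rate $w\le d^3$ has $\mu(\emptyset,t_0,w)\ge d^{-3t_0}$, and for this rate $\Psi(\emptyset,t_0,w)\le5\ln d$.

Only finitely many triples satisfy this bound, so $\Psi$ has a minimizer. From now on, $(Z,t,w)$ is a minimizer and $\mu=\mu(Z,t,w)$. Bounding each term of $\Psi$ by $5\ln d$ gives

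$$w\le d^4,\qquad \mu\ge d^{-5t/\eta},\qquad t\ge t_0d^{-5/\eta}\ge kd^{-\delta K}\ge k^{3/4}. \tag{3}$$

Let $\mathcal T\subseteq M^t$ be the set of tuples satisfying (2). It has measure $\mu$. For $T\in\mathcal T$ and $I\subseteq[t]$, let $T_I$ be the subtuple indexed by $I$, and put

$$f_T(I)=\pi(Z\cup T_I)-\pi(Z)+\gamma|I| .$$

**Claim 4** *Apart from a set of measure at most $\mu/4$, every $T\in\mathcal T$ satisfies*

$$\big|f_T(I)-w|I|\big|\le3\delta wt\qquad\text{for all }I\subseteq[t]. \tag{4}$$

*Proof* First consider sets $I$ with $\theta=|I|/t\in[\delta,1-\delta]$. Given $T\in\mathcal T$, let $w_1,w_2$ be the smallest rates such that

$$f_T(I)\le w_1\theta t,\qquad f_T([t])-f_T(I)\le w_2(1-\theta)t .$$

Say that $T$ *has type* $(I,w_1,w_2)$. Thus $T$ has one type for each such $I$. Both increments are at least $\gamma$ per position, so rounding up to a rate loses a factor of at most $1+\eta$. By (2),

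$$\theta w_1+(1-\theta)w_2\le(1+\eta)w. \tag{5}$$

In particular $w_1,w_2\le2d^4/\delta$. This leaves $O_\delta(\log^2d)\le2^t$ pairs of rates, and so at most $4^t$ types.

Call a type *rare* if the tuples having it have measure less than $8^{-t}\mu$. Discard every tuple that has a rare type. This removes measure at most $2^{-t}\mu\le\mu/4$.

Consider a type $(I,w_1,w_2)$ that is not rare. Put $\mu_1=\mu(Z,\theta t,w_1)$. Choose an affordable $Z'$ that maximizes $\mu_2=\mu(Z',(1-\theta)t,w_2)$. Exposing $T_I$ first and the other entries afterwards shows that the type has measure at most $\mu_1\mu_2$. Thus $\mu_1\mu_2\ge8^{-t}\mu$.

Write $x_1=w_1/w$ and $x_2=w_2/w$. By minimality,

$$
\begin{aligned}
0&\le\theta\,\Psi(Z,\theta t,w_1)+(1-\theta)\,\Psi(Z',(1-\theta)t,w_2)-\Psi(Z,t,w)\\
&=\theta\ln x_1+(1-\theta)\ln x_2+\frac\eta t\ln\frac{\mu}{\mu_1\mu_2}
+\eta\Big(\theta\ln\frac1\theta+(1-\theta)\ln\frac1{1-\theta}\Big)\\
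&\le\theta\ln x_1+(1-\theta)\ln x_2+\eta\ln16 .
\end{aligned}
$$

Let $\varphi(x)=x-1-\ln x\ge0$. Combining the last inequality with (5) gives

$$\theta\varphi(x_1)+(1-\theta)\varphi(x_2)\le4\eta .$$

Hence $\varphi(x_1)\le4\eta/\delta=\delta^2/25$. Since $\varphi(x)\ge\delta^2/16$ whenever $|x-1|\ge\delta/2$, we get $|x_1-1|<\delta/2$. Now $f_T(I)$ lies between $w_1|I|/(1+\eta)$ and $w_1|I|$. So every remaining tuple satisfies

$$(1-\delta)w|I|\le f_T(I)\le(1+\delta)w|I|$$

for all $I$ in the range considered.

The other sizes follow from the monotonicity of $f_T$. If $|I|<\delta t$, comparison with a superset of size $\lceil\delta t\rceil$ gives $0\le f_T(I)\le3\delta wt$. If $|I|>(1-\delta)t$, comparison with a subset of size $\lfloor(1-\delta)t\rfloor$ and with $[t]$ gives $(1-3\delta)wt\le f_T(I)\le wt$. In both cases (4) follows. □

The next claim shows that buying some of the goods of $T$ does not bring along many of the others.

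**Claim 5** *Apart from a set of measure at most $\mu/4$, every $T\in\mathcal T$ has the following property. For each $I\subseteq[t]$, fewer than $\delta t$ positions outside $I$ have their entries in $S(Z\cup T_I)$.*

*Proof* Take $T$ uniform in $M^t$. Fix $I$, and condition on a value of $T_I$ for which $Z\cup T_I$ is affordable. By (1), the other entries fall in $S(Z\cup T_I)$ independently, each with probability at most $4d/n$.

A union bound over $I$ and over the set of offending positions bounds the exceptional measure by $4^t(4d/n)^{\delta t}$. We have $n\ge d^K$ and $\delta(K-1)\ge5/\eta+1$. So by (3),

$$4^t(4d/n)^{\delta t}\le(16/d)^t\,d^{-5t/\eta}\le\mu/4 .\qquad\square$$

**Lemma 6** *There are a set $X\subseteq M$ with $|X|\ge\sqrt k$, a nonnegative additive function $a$, and a number $C$, such that*

$$P(S)=a(S)+w|S\cap X|-p(S)-C$$

*has the following properties.*

1. *$P(S)\le4\delta w|X|$ for every $S\in\mathcal R$.*
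2. *For every $Y\subseteq X$ there is an $S\in\mathcal R$ with $S\supseteq Y$, $\,|(S\cap X)\setminus Y|\le2\delta|X|$ and $P(S)\ge-4\delta w|X|$.*

*Moreover, $a$ and $w$ have rational descriptions of size polynomial in $m$.*

*Proof* Choose $T\in\mathcal T$ satisfying both claims, and let $X=T\setminus Z$. Let $J\subseteq[t]$ contain one position for each good in $X$. Every entry of $T$ lies in $Z\cup T_J\subseteq S(Z\cup T_J)$. By Claim 5 and (3),

$$|X|=|J|\ge(1-\delta)t\ge3t/4\ge\sqrt k .$$

Applying (4) to subsets of $J$ gives, for every $Y\subseteq X$,

$$\big|\pi(Z\cup Y)-\pi(Z)-(w-\gamma)|Y|\big|\le4\delta w|X|. \tag{6}$$

Put $H=4k+wt$, and define

$$a(S)=\gamma|S\setminus X|+H|S\cap Z|,\qquad C=H|Z|-\pi(Z).$$

Then

$$P(S)=(w-\gamma)|S\cap X|-L(S)+\pi(Z)-H|Z\setminus S| .$$

If $Z\not\subseteq S$, then $P(S)\le wt+4k-H=0$. Otherwise $L(S)\ge\pi(Z\cup(S\cap X))$, and (6) gives property 1.

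For property 2, take $S=S(Z\cup Y)$. Then $L(S)=\pi(Z\cup Y)$, $|S\cap X|\ge|Y|$ and $w\ge\gamma$, so (6) gives the bound on $P(S)$. By Claim 5, $S$ contains fewer than $\delta t\le2\delta|X|$ goods of $X\setminus Y$.

Finally, (3) shows that $w=\gamma(1+\eta)^j$ with $j=O_\delta(\log d)$, which bounds the description sizes. □

We can now give the general reduction.

**Theorem 7** *For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. If a closed class $\mathcal V$ has a $(c,n_0)$-good mechanism, then $\epsilon$-demand queries for $\mathcal V$ can be answered by polynomial size circuits.*

*Proof* Choose $\delta\le\epsilon/20$, take $K$ and $n_0$ as above, and let $c=1/(4K)$.

For queries of bit length $N$, let $k$ be the larger of $N^2$ and a sufficiently large constant. If the mechanism is for a fixed number $n$ of players, use that $n$. Otherwise take $n=k$. In both cases its ratio on $m=nk$ goods is at least $n^{-2c}=n^{-1/(2K)}\ge10\gamma$, so Lemmas 3 and 6 apply.

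The circuit stores the distinguished player, the other reports, $X$, $a$ and $w$. It also stores a prefix of the fixed random tape long enough for the run below. All of this has size polynomial in $N$.

Let the query be $(v,q,b)$, on $s\le N\le|X|$ goods. By scaling, assume $b=1$. We may also assume that every $q_j\le1$. Indeed, a good of price at least $1$ never increases the profit, so we can lower larger prices to $1$ and delete those goods from the answer.

Put $D(Y)=v(Y)-q(Y)$, and let $D^*$ be its maximum. Adding one good changes $D$ by at most $1$.

Place $h=\lfloor|X|/s\rfloor\ge|X|/(2s)$ disjoint copies $D^1,\dots,D^h$ of $D$ inside $X$. The distinguished player reports

$$\tilde v(S)=a(S)+w|S\cap X|+w\sum_{i=1}^hD^i(S).$$

This function is $w$ times a sum of disjoint copies of $v$, plus an additive function. The additive function is nonnegative because $q_j\le1$. Thus $\tilde v\in\mathcal V$, and the mechanism returns a bundle $\hat S$ that maximizes $P(S)+w\sum_iD^i(S)$ over $\mathcal R$.

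Apply property 2 of Lemma 6 to the union of the $h$ copies of an optimal answer. It shows that the maximum is at least $whD^*-6\delta w|X|$. By property 1,

$$\sum_iD^i(\hat S)\ge hD^*-10\delta|X| .$$

So the restriction of $\hat S$ to the best copy has profit at least $D^*-20\delta s\ge D^*-\epsilon s$. □

Together with Lemma 2, this gives the lower bound.

**Theorem 8** *Suppose that some member of the finite family $\Gamma$ is not supermodular. Then there are $c>0$ and $n_0$ such that, unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$, no polynomial time universally truthful mechanism for $\mathcal V(\Gamma)$ has ratio $m^{-c}$, and none has ratio $n^{-c}$ for any fixed number $n\ge n_0$ of players.*

Theorem 7 also amplifies hardness of the allocation problem itself. For utilities on $s$ goods with marginal values at most $b$, duality gives the value of the configuration LP as

$$LP=\min_{q\in[0,b]^s}F(q),\qquad F(q)=\sum_jq_j+\sum_i\max_Y\big(v_i(Y)-q(Y)\big).$$

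Feige and Vondrák [14] proved that there is a constant $\rho>1-1/e$ such that $\rho\cdot LP\le OPT\le LP$ for all monotone submodular utilities.

**Corollary 9** *Let $\mathcal V$ be a closed class of submodular utilities. Suppose that, for constants $n_1$, $\beta>0$ and $\rho'<\rho$, it is* **NP**-*hard to distinguish $OPT\ge Q$ from $OPT\le\rho'Q$ on instances with $n_1$ players, $s$ goods, singleton values at most $b$, and $Q\ge\beta sb$. Then the conclusion of Theorem 8 holds for $\mathcal V$.*

*Proof* Suppose we can answer $\epsilon$-demand queries. The answers at a point $q$ define an affine function that is everywhere at most $F$, and is at least $F(q)-n_1\epsilon sb$ at $q$. Its gradient has norm at most $n_1\sqrt s$.

Run online gradient descent on these affine functions over $[0,b]^s$, a set of diameter $b\sqrt s$. After $R$ rounds the average regret is $O(n_1sb/\sqrt R)$ [20]. So for a sufficiently large constant $R$, the average observed value lies between $LP-n_1\epsilon sb$ and $LP+\epsilon sb$.

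This average is at least $(1-n_1\epsilon/\beta)Q$ in the first case, and at most $(\rho'/\rho+\epsilon/\beta)Q$ in the second. For small $\epsilon$ it distinguishes the two cases. Now apply Theorem 7. □

The reduction of [17] produces instances of this form when it starts from graphs of bounded degree without isolated vertices.

## 5 A Mechanism for Supermodular Families

Suppose now that every member of $\Gamma$ is supermodular and has at most $r$ arguments. Then every utility in $\mathcal V(\Gamma)$ is supermodular. An exact demand query is thus an instance of submodular minimization, which takes polynomial time [16].

For hypergraph utilities, a polylogarithmic ratio with truthfulness in expectation appears in [1]. The mechanism below combines the sampling approach of [9] with the revenue and profit accounting of [15].

Let $\ell$ be the least power of two with $\ell\ge1+\log_2m$, and put $\beta=1/(16(r+1)\ell^r)$. With probability $1/2$, sell all goods as one bundle in a second-price auction. Otherwise proceed as follows.

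1. Put each player in a sample independently with probability $1/2$. Sampled players receive and pay nothing. Let $V$ be the largest $v_i(M)$ in the sample, or $0$ if the sample is empty.
2. Give each good an independent price, uniform in $\{\beta V2^{-j}:0\le j<\ell\}$.
3. In a fixed order, each remaining player buys a most profitable set of unsold goods.

In step 3, a player's report affects neither his prices nor the goods offered to him. The mechanism is therefore universally truthful.

**Theorem 10** *If every member of $\Gamma$ is supermodular and has at most $r$ arguments, this polynomial time universally truthful mechanism for $\mathcal V(\Gamma)$ has ratio $\Omega(1/\log^{2r}m)$.*

*Proof* Let $V^*=\max_iv_i(M)$. If $V^*\ge OPT/2$, the second-price auction suffices. Otherwise, condition on the event that steps 1–3 are run and that a fixed player attaining $V^*$ is sampled. This event has probability $1/4$, and it implies $V=V^*$.

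Fix an optimal allocation $(O_1,\dots,O_n)$. Regard the additive part of each utility as a sum of terms on single goods. To each term of $v_i$ with positive value on $O_i$, associate a *piece*, consisting of the goods of $O_i$ that the term involves. The weight of the piece is that value. Pieces have at most $r$ goods, and their weights sum to $OPT$.

Let $z_j$ be the larger of $V/m$ and the total weight of the pieces containing $j$. Then $z_j\le V$ and $\sum_jz_j\le(r+1)OPT$. Exactly one of the possible prices lies in $[\beta z_j,2\beta z_j)$. Call it the *correct* price of $j$.

A piece is *live* if its owner is not sampled and all its goods have correct prices. The total weight $\Lambda$ of the live pieces satisfies

$$\mathbb E\,\Lambda\ge\frac{OPT-V}{2\ell^r}\ge\frac{OPT}{4\ell^r}.$$

Let $R$ be the revenue and $U\ge0$ the total profit of the players. Each unsampled player $i$ could buy all correctly priced goods of $O_i$ that are still available at his turn. These purchases would cost at most $2\beta\sum_jz_j\le OPT/(8\ell^r)$ in total. They would collect every live piece, except those containing a good sold earlier.

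A correctly priced good $j$ that is sold earns at least $\beta z_j$. So the lost pieces have total weight at most $R/\beta$, and

$$U\ge\Lambda-R/\beta-OPT/(8\ell^r).$$

The welfare is $U+R\ge\beta(U+R/\beta)$. Its conditional expectation is therefore at least $\beta\,OPT/(8\ell^r)=\Omega(OPT/\log^{2r}m)$. □

## 6 Conclusion and Open Problems

Assuming $\mathbf{NP}\not\subseteq\mathbf{P}/\mathrm{poly}$, the language $\mathcal V(\Gamma)$ has a polynomial time universally truthful mechanism with ratio $m^{-o(1)}$ exactly when all members of $\Gamma$ are supermodular.

The exponent in our lower bound is small and depends on $\Gamma$, and we have not determined its best value. Our reduction is nonuniform, and it would be interesting to base it on $\mathbf{NP}\ne\mathbf{RP}$. It also remains open whether Theorem 7 has a converse for closed submodular classes, since the mechanism of [3] uses exact demand queries.
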